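# Optimal Separable Protocols for Set-Dependent Costs and Arbitrary Strategy Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost sharing games in which $n$ players choose subsets of resources and each resource's cost is a non-decreasing function of its set of users. Klimm and Schmand showed that the best *uniform* protocol, whose shares on a resource ignore the rest of the instance, has price of stability $\Theta(nH_n)$ and unbounded price of anarchy. We ask how much of this loss is caused by uniformity. For *separable* protocols, whose budget-balanced sharing rules may be tailored to the instance, we obtain price of stability at most $H_n$ and price of anarchy at most $n$ simultaneously, for all non-decreasing costs and all strategy spaces. Both bounds are tight already for fixed costs, where our lower bound of $H_n$ uses strategy spaces that are not given by paths in a network. We also determine the optimal price of stability exactly for every class of cost functions that contains the anonymous convex functions, and for every class of submodular functions that is closed under scaling. In both cases it is given by an optimal stopping version of the Hart–Mas-Colell potential. In the second case, no separable protocol improves on Shapley cost sharing.

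## 1 Introduction

When selfish users jointly pay for links, machines or facilities, the rule that divides the bill determines which allocations are stable. A designer who chooses this rule has to cover the cost of every resource, ensure that a pure Nash equilibrium exists, and keep the equilibria cheap. What she can achieve depends on what she knows. A *uniform* protocol divides the cost of a resource by looking only at its cost function and its current users. A *separable* protocol also looks only at the current users, but the rule installed on each resource may be chosen with the whole instance in view [2, 4].

Klimm and Schmand [12] analyzed uniform protocols for arbitrary strategy spaces and costs that depend on the *set* of users. With $H_n=1+\frac12+\dots+\frac1n$, the optimal price of stability is $H_n$ for submodular costs and $n$ for supermodular costs. For arbitrary non-decreasing costs the two losses multiply to $\Theta(nH_n)$. Their lower bound first inspects the protocol and then builds an instance against it, so it says nothing about a designer who moves second.

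This raises the question we answer here: *which of the two factors in $nH_n$ is caused by uniformity, and which would remain if the designer knew the instance?*

**Our Results.** The factor $n$ is caused by uniformity, and the factor $H_n$ remains in full. Table 1 gives an overview.

*Table 1: Optimal worst-case prices of stability (PoS) and anarchy (PoA) for $n$ players, non-decreasing costs and arbitrary strategy spaces. The uniform columns are from [12].*

| Costs | PoS, uniform | PoS, separable | PoA, uniform | PoA, separable |
|---|---|---|---|---|
| submodular | $H_n$ | $H_n$ (Thm. 14) | $n$ | $n$ [2, 12] |
| supermodular | $n$ | $1$ (Cor. 12) | $\infty$ | $1$ (Cor. 12) |
| arbitrary | $\Theta(nH_n)$ | $H_n$ (Thm. 8) | $\infty$ | $n$ (Thm. 11) |

First, we give a separable protocol with non-negative shares that has price of stability at most $H_n$ and price of anarchy at most $n$ in every instance (Theorem 11). Besides its own cost function, a resource needs one bit per player, saying whether that player holds a *reservation* for it. We make no claim that the reservations or the shares can be computed in polynomial time.

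Second, we associate with every cost function $f$ a number $\rho(f)\in[1,H_n]$, defined by an optimal stopping problem. For every class $\mathcal C$ of cost functions, a price of stability of $\sup_{f\in\mathcal C}\rho(f)$ can be achieved (Theorem 8). This is best possible if $\mathcal C$ contains the anonymous convex functions, or if $\mathcal C$ consists of submodular functions and is closed under scaling (Corollary 16). In the latter case, the Shapley protocol is optimal even among protocols that know the instance. In particular, the optimal price of stability for fixed costs and arbitrary strategy spaces is exactly $H_n$.

For separable protocols with arbitrary strategy spaces, the best published bounds on the price of stability that we know of are the upper bound $nH_n$ for arbitrary costs [12] and the lower bound $3/2$ for fixed costs [2]. The latter holds in directed networks. Our fixed-cost instances are not network games, so they do not settle the question for networks raised in [2, 9].

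**Related Work.** Anshelevich et al. [1] bounded the price of stability of fair sharing of fixed costs by comparing a potential with the social cost. Our upper bounds use this comparison with a new potential. The potential of the Shapley value is due to Hart and Mas-Colell [11] and was applied to weighted congestion games by Kollias and Roughgarden [13]. Gopalakrishnan et al. [6] characterized the uniform protocols that guarantee equilibria, and Gkatzelis et al. [5] optimized the price of anarchy over them. Roughgarden and Schrijvers [17] gave tight bounds for potential minimizers and strong equilibria of the Shapley protocol, parameterized by the class of submodular costs. Our Theorem 14 is a lower bound of this kind against all separable protocols.

Separable protocols were introduced by Chen et al. [2] for fixed costs. Von Falkenhausen and Harks [4] proved a tight bound of $H_n$ for load-dependent costs in symmetric matroid games, so the lower bound $H_n$ for *arbitrary* costs is theirs. In [7] they obtained a logarithmic price of stability and a linear price of anarchy for player-specific matroids. Theorem 11 shows that such guarantees require neither matroids nor load-dependent costs. Harks et al. [8] showed that optima can be made stable in matroid games with subadditive set-dependent costs. For convex load-dependent costs, this was known for all strategy spaces [7, 10], and Corollary 12 is a direct extension to set functions.

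From this line of work we take the device of charging an unexpected user the whole cost of a resource; see, e.g., [8, 9]. Protocols in which resources keep a local state, as in Corollary 9, were studied for welfare maximization by Marden and Wierman [15]. For information models between uniform and separable, see Christodoulou et al. [3].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players. We write $S-i$ for $S\setminus\{i\}$. For a set function $g$ and $i\in S$, let $\Delta_i g(S)=g(S)-g(S-i)$.

A *cost function* is a non-decreasing map $f:2^N\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. It is *submodular* if $\Delta_if(T)\ge\Delta_if(S)$ whenever $i\in T\subseteq S$, and *supermodular* if the reverse inequality always holds. It is *anonymous* if $f(S)$ depends only on $|S|$, and *fixed* if it is constant on non-empty sets. An anonymous supermodular function is called *convex*.

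A *model* consists of a finite set $R$ of resources, a cost function $C^r$ for each $r\in R$, and a non-empty family $\mathcal P_i\subseteq2^R$ of strategies for each player $i$. In a strategy vector $P=(P_1,\dots,P_n)$, the users of $r$ are $P^r=\{i:r\in P_i\}$. The social cost is $C(P)=\sum_rC^r(P^r)$, and $\hat P$ denotes a vector minimizing it.

*Cost shares* for a model are numbers $c_i^r(S)\ge0$, for $r\in R$ and $i\in S\subseteq N$, that satisfy *budget-balance*:
$$\sum_{i\in S}c_i^r(S)=C^r(S).$$
Player $i$ pays $C_i(P)=\sum_{r\in P_i}c_i^r(P^r)$. An *equilibrium* is a vector $P$ with $C_i(P)\le C_i(Q_i,P_{-i})$ for all $i$ and $Q_i\in\mathcal P_i$. We distinguish two kinds of protocols.

- A *separable protocol* assigns to every model cost shares under which an equilibrium exists.
- A separable protocol is *uniform* if $c_i^r(S)$ is determined by $i$, $S$ and the function $C^r$ alone.

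The *price of stability* is at most $\alpha$ if some equilibrium $P$ satisfies $C(P)\le\alpha C(\hat P)$. The *price of anarchy* is at most $\alpha$ if every equilibrium does.

The Hart–Mas-Colell potential $\Phi_f$ is defined by $\Phi_f(\emptyset)=0$ and $\sum_{i\in S}\Delta_i\Phi_f(S)=f(S)$. By [11] (see also [12]), $\Delta_i\Phi_f(S)$ is the Shapley share of $i$ in $S$, and
$$\Phi_f(S)=\sum_{\emptyset\ne T\subseteq S}\frac{(|T|-1)!\,(|S|-|T|)!}{|S|!}\,f(T).\tag{1}$$
The ratio $\Phi_f/f$ ranges from $1/n$ to $H_n$, which is the source of the bound $nH_n$. We raise the lower end of this range to $1$ without moving the upper end.

**Definition 1 (Stopped potential).** A *floor* for a cost function $f$ is a set function $g$ with $g(\emptyset)=0$ and $0\le\Delta_ig(S)\le f(S)$ for all $i\in S\subseteq N$. The *stopped potential* $\Psi=\Psi_{f,g}$ is given by $\Psi(\emptyset)=0$ and
$$\Psi(S)=\max\Bigl\{g(S),\ \frac1{|S|}\Bigl(f(S)+\sum_{i\in S}\Psi(S-i)\Bigr)\Bigr\}.\tag{2}$$
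The function $f$ is a floor for itself. We write $\Psi_f=\Psi_{f,f}$ and set
$$\rho(f)=\max_{S:\,f(S)>0}\frac{\Psi_f(S)}{f(S)},\qquad\rho(0)=1.$$

To see where the name comes from, remove the members of $S$ in uniformly random order. When the current set is $T$, we may either stop and collect $g(T)$, or collect $f(T)/|T|$ and continue. Then $\Psi(S)$ is the largest possible expected total. Never stopping yields $\Phi_f(S)$.

The key property is part (b) below: stopping never pushes a marginal of the potential above the cost of the resource.

**Proposition 2.** *Let $g$ be a floor for $f$, let $\Psi=\Psi_{f,g}$, and let $S\subseteq N$.*

- *(a) $\sum_{i\in S}\Delta_i\Psi(S)\ge f(S)$, with equality if $\Psi(S)>g(S)$.*
- *(b) $0\le\Delta_i\Psi(S)\le f(S)$ for all $i\in S$.*
- *(c) If $g(T)\le H_{|T|}f(T)$ for all $T\subseteq S$, then $\Psi(S)\le H_{|S|}f(S)$. Here $H_0=0$.*

*Proof.* Put $M(S)=\sum_{i\in S}\Delta_i\Psi(S)=|S|\Psi(S)-\sum_{i\in S}\Psi(S-i)$. Part (a) is immediate from (2).

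We prove (b) by induction on $s=|S|$. Fix $i\in S$, and let $T=S-i$ and $D=\Psi(S)-\Psi(T)$. For $j\in T$, let $D_j=\Psi(S-j)-\Psi(T-j)$. The induction hypothesis gives $0\le D_j\le f(S-j)\le f(S)$; for $s=1$ there is no such $j$. Since $\Delta_j\Psi(S)-\Delta_j\Psi(T)=D-D_j$, we have $M(S)-M(T)=D+\sum_{j\in T}(D-D_j)$, that is,
$$sD=M(S)-M(T)+\sum_{j\in T}D_j.\tag{3}$$

For the upper bound, suppose first that $\Psi(S)=g(S)$. Then $D\le g(S)-g(T)\le f(S)$. Otherwise, (a) gives $M(S)=f(S)$ and $M(T)\ge0$, so (3) yields $sD\le f(S)+(s-1)f(S)$.

For the lower bound, suppose first that $\Psi(T)=g(T)$. Then $D\ge g(S)-g(T)\ge0$. Otherwise, (a) gives $M(T)=f(T)\le f(S)\le M(S)$, so (3) yields $D\ge0$.

Part (c) also follows by induction. The first term in (2) is at most $H_sf(S)$ by assumption. The second is at most $f(S)/s+H_{s-1}f(S)=H_sf(S)$, because $f$ is non-decreasing. ∎

Taking $g=f$ in (c) shows that $\Psi_f(S)=0$ whenever $f(S)=0$, and that
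$$f\le\Psi_f\le\rho(f)\,f,\qquad1\le\rho(f)\le H_n.\tag{4}$$

**Lemma 3.** *We have $\Psi_f=f$ if and only if $\sum_{i\in S}\Delta_if(S)\ge f(S)$ for all $S$. This holds for supermodular $f$. For submodular $f$, we have $\Psi_f=\Phi_f$.*

*Proof.* The condition is necessary by Proposition 2(a), and sufficient by induction in (2). Now add the members of $S$ one at a time, and let $b_i$ be the increase of $f$ caused by $i$, so that $\sum_{i\in S}b_i=f(S)$. If $f$ is supermodular, then $\Delta_if(S)\ge b_i$, and the condition holds.

If $f$ is submodular, then $\Delta_if(S)\le b_i$, and hence $f(S)+\sum_{i\in S}f(S-i)\ge|S|f(S)$. As $\Psi_f\ge f$, the second term in (2) always attains the maximum. Thus $\Psi_f$ satisfies the recursion that defines $\Phi_f$. ∎

To control the worst equilibrium we need one more notion. A *cover* of $S$ is a vector $b\in\mathbb R_{\ge0}^S$ with $\sum_{i\in T}b_i\ge f(T)$ for all $T\subseteq S$. Let $\beta_f(S)$ be the minimum of $\sum_{i\in S}b_i$ over all covers of $S$.

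**Lemma 4.** *The function $\beta_f$ is a floor for $f$, and $\beta_f(S)\le|S|f(S)$. If $f$ is supermodular, then $\beta_f=f$.*

*Proof.* A cover of $S$ restricts to a cover of $S-i$. A cover of $S-i$ extends to a cover of $S$ by setting $b_i=f(S)$. Hence $0\le\Delta_i\beta_f(S)\le f(S)$. The vector with all entries equal to $f(S)$ is a cover, which gives the stated bound.

For supermodular $f$, take the vector $b$ from the proof of Lemma 3. When only the members of $T\subseteq S$ are added, in the same order, player $i$ increases $f$ by at most $b_i$. So $b$ is a cover of total $f(S)$, and no cover has a smaller total. ∎

**Definition 5 (Reservation shares).** For each resource $r$, fix a floor $g^r\ge C^r$ for $C^r$, and write $\Psi^r=\Psi_{C^r,g^r}$ and $\beta^r=\beta_{C^r}$. Given a strategy vector $P$, the players in $L=P^r$ *hold a reservation* for $r$. Fix a cover $b$ of $L$ with total $\beta^r(L)$. The *reservation shares for $P$* divide $C^r(S)$ among the users $S$ as follows.

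- If $S\not\subseteq L$, the players in $S\setminus L$ pay equal parts and the others pay nothing.
- If $S=L$, the players pay in proportion to $\Delta_i\Psi^r(L)$.
- If $S\subsetneq L$, the players pay in proportion to $b_i$.

If $C^r(S)=0$, all shares are zero.

In the last two cases, the weights are non-negative and sum to at least $C^r(S)$, by Proposition 2 and the definition of a cover. The shares are therefore well defined, non-negative and budget-balanced, and they satisfy
$$c_i^r(L)\le\Delta_i\Psi^r(L),\qquad c_i^r(S)\le b_i\quad\text{for }S\subsetneq L.\tag{5}$$

For a strategy vector $Q$, let $\Psi(Q)=\sum_r\Psi^r(Q^r)$. Since $g^r\ge C^r$, we have $C(Q)\le\Psi(Q)$. The function $\Psi$ need not be a potential of the resulting game, but it controls every deviation from the reserved vector.

**Proposition 6.** *Under the reservation shares for $P$, every unilateral deviation $Q=(Q_i,P_{-i})$ satisfies*
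$$C_i(Q)-C_i(P)\ge\Psi(Q)-\Psi(P).$$

*Proof.* The set of users changes only on resources that $i$ enters or leaves. On $r\in Q_i\setminus P_i$, she is the only user without a reservation. She therefore pays $C^r(Q^r)$, which is at least $\Delta_i\Psi^r(Q^r)$ by Proposition 2(b). On $r\in P_i\setminus Q_i$, she saves at most $\Delta_i\Psi^r(P^r)$ by (5). Hence
$$C_i(Q)-C_i(P)\ge\sum_{r\in Q_i\setminus P_i}\Delta_i\Psi^r(Q^r)-\sum_{r\in P_i\setminus Q_i}\Delta_i\Psi^r(P^r)=\Psi(Q)-\Psi(P).\qquad∎$$

Given a choice of floors, the *reservation protocol* selects a minimizer $P$ of $\Psi$ and installs the reservation shares for $P$. Proposition 6 has the following consequence.

**Corollary 7.** *The selected vector $P$ is an equilibrium. In particular, the reservation protocol is separable.*

## 3 The Efficiency of the Reservation Protocol

We use two choices of floors. The first minimizes our bound on the price of stability. The second also controls the price of anarchy.

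### 3.1 Price of Stability

**Theorem 8.** *In every model, the reservation protocol with floors $g^r=C^r$ has price of stability at most $\max_r\rho(C^r)\le H_n$.*

*Proof.* The selected minimizer $P$ is an equilibrium by Corollary 7. By (4),
$$C(P)\le\Psi(P)\le\Psi(\hat P)\le\max_r\rho(C^r)\cdot C(\hat P).\qquad∎$$

Stable reservations can also be found without a central designer. Suppose that initially, and after each move, every resource gives reservations to exactly its current users. Players move one at a time, and only if the move lowers their payment under the reservations in force before it.

**Corollary 9.** *With floors $g^r=C^r$, every such sequence of moves is finite. If it starts in $Q$ and cannot be extended, it ends in a vector $P$ with $C(P)\le H_nC(Q)$ that is an equilibrium under the reservation shares for $P$.*

*Proof.* By Proposition 6, each move strictly decreases $\Psi$. So the sequence is finite, and $C(P)\le\Psi(P)\le\Psi(Q)\le H_nC(Q)$ by (4). ∎

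### 3.2 Price of Anarchy

A player can always fall back on her reserved strategy. This bounds the cost of every equilibrium.

**Lemma 10.** *Under the reservation shares for $P$, every equilibrium $Q$ satisfies*
$$C(Q)\le\sum_r\max\{\Psi^r(P^r),\beta^r(P^r)\}.$$

*Proof.* By budget-balance and the equilibrium condition,
$$C(Q)=\sum_iC_i(Q)\le\sum_iC_i(P_i,Q_{-i})=\sum_r\sum_{i\in P^r}c_i^r(Q^r\cup\{i\}).$$
Fix $r$, let $L=P^r$ and $S=Q^r$, and denote the inner sum by $X$. There are four cases.

- If $S\not\subseteq L$, then $X=0$.
- If $S=L$, then $X=C^r(L)\le\Psi^r(L)$.
- If $S=L-j$ for some $j\in L$, then (5) gives
$$X=C^r(L-j)+c_j^r(L)\le\Psi^r(L-j)+\Delta_j\Psi^r(L)=\Psi^r(L).$$
- If $S\subseteq L$ and $|L\setminus S|\ge2$, then $S\cup\{i\}\subsetneq L$ for every $i\in L$. By (5), $X\le\sum_{i\in L}b_i=\beta^r(L)$. ∎

We now come to the main upper bound. The choice $k=n$ is always admissible.

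**Theorem 11.** *Consider a model with arbitrary non-decreasing costs and arbitrary strategy spaces. Let $k\ge1$ be an integer such that some social optimum has at most $k$ users on each resource. Then the reservation protocol with floors*
$$g^r=\max\Bigl\{C^r,\ \frac{H_k}{k}\,\beta^r\Bigr\}$$
*has price of stability at most $H_k$ and price of anarchy at most $k$.*

*Proof.* Floors are closed under pointwise maxima and under multiplication by numbers in $[0,1]$. So $g^r$ is a floor by Lemma 4.

The quantity $H_t/t$ is the average of $1,\frac12,\dots,\frac1t$ and hence decreases in $t$. For a set $T$ of size $t$ with $1\le t\le k$, Lemma 4 gives
$$\frac{H_k}{k}\,\beta^r(T)\le\frac{H_t}{t}\cdot t\,C^r(T)=H_t\,C^r(T).$$
Thus $g^r(T)\le H_{|T|}C^r(T)$ whenever $|T|\le k$.

Let $\hat P$ be an optimum as in the statement, and let $P$ be the selected minimizer of $\Psi$. Applying Proposition 2(c) to the sets $\hat P^r$, we obtain
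$$C(P)\le\Psi(P)\le\Psi(\hat P)\le H_k\,C(\hat P).\tag{6}$$
Together with Corollary 7, this bounds the price of stability.

Finally, $\beta^r\le\frac k{H_k}g^r\le\frac k{H_k}\Psi^r$ and $\frac k{H_k}\ge1$. By Lemma 10 and (6), every equilibrium $Q$ satisfies
$$C(Q)\le\frac k{H_k}\,\Psi(P)\le k\,C(\hat P).\qquad∎$$

The bound on $\sum_iC_i(P_i,Q_{-i})$ in the proof of Lemma 10 holds for every vector $Q$. Taking expectations shows that the bound $k$ also applies to mixed and coarse correlated equilibria.

**Corollary 12.** *If all costs are supermodular, the reservation protocol with floors $g^r=C^r$ has price of anarchy $1$.*

*Proof.* By Lemmas 3 and 4, $\Psi^r=\beta^r=C^r$. So the selected vector $P$ is socially optimal, and Lemma 10 gives $C(Q)\le C(P)$ for every equilibrium $Q$. ∎

## 4 General Separable Cost Sharing

We now show that the bounds of Section 3 cannot be improved. Since the designer sees the model, a single model has to defeat all cost shares at once. The proofs in this section do not use that shares are non-negative. They repeatedly use that, by budget-balance, the only user of a resource pays exactly its cost.

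### 4.1 Price of Stability

Throughout this subsection, $f$ is a cost function that is not identically zero, and $S$ is a set with $f(S)>0$ and $\Psi_f(S)=\rho(f)f(S)$. In our models, the players outside $S$ have only the empty strategy and are ignored. Each model has a strategy vector of cost $f(S)$, while every equilibrium costs at least $(1-\varepsilon)\Psi_f(S)$.

We start with submodular costs. For $x\in[0,1]^S$, let $F(x)$ be the expected value of $f$ on a random subset of $S$ that contains each $i$ independently with probability $x_i$. This is the multilinear extension of Owen [16]. With $\mathbf 1$ denoting the all-ones vector, put
$$w_i(t)=\int_0^t\partial_iF(u\mathbf 1)\,du\qquad(i\in S,\ 0\le t\le1).$$
Part (b) of the next lemma is a rearrangement inequality of the type studied by Lorentz [14].

**Lemma 13.** *Let $f$ be submodular.*

- *(a) Each $w_i$ is non-negative and non-decreasing, and $\sum_iw_i(t)=F(t\mathbf 1)$.*
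- *(b) $\sum_iw_i(x_i)\le F(x)$ for all $x\in[0,1]^S$.*
- *(c) $F(t\mathbf 1)/t$ is a polynomial in $t$ whose integral over $[0,1]$ is $\Psi_f(S)$.*

*Proof.* We have $\partial_iF(x)=\mathbb E[f(X\cup\{i\})-f(X)]$, where $X$ contains each $j\in S-i$ independently with probability $x_j$. This is non-negative because $f$ is non-decreasing. It is non-increasing in every coordinate of $x$ because $f$ is submodular. Part (a) follows from non-negativity, the chain rule and $F(0)=0$.

For (b), let $z(u)$ have coordinates $\min\{x_i,u\}$. Then $z(0)=0$, $z(1)=x$ and $z(u)\le u\mathbf 1$. Integrating along this path gives
$$F(x)=\sum_i\int_0^{x_i}\partial_iF(z(u))\,du\ge\sum_i\int_0^{x_i}\partial_iF(u\mathbf 1)\,du=\sum_iw_i(x_i).$$

For (c), write
$$\frac{F(t\mathbf 1)}t=\sum_{\emptyset\ne T\subseteq S}f(T)\,t^{|T|-1}(1-t)^{|S|-|T|}.$$
By the beta integral and (1), this integrates to $\Phi_f(S)$, which equals $\Psi_f(S)$ by Lemma 3. ∎

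**Theorem 14.** *Let $f$ be a non-zero submodular cost function and $\varepsilon\in(0,1)$. There is a model whose cost functions are all non-negative multiples of $f$ and in which every separable protocol has price of stability at least $(1-\varepsilon)\rho(f)$.*

*Proof.* The idea is to cut one resource into a grid with one axis per player. Each player can withdraw from the grid gradually, but only along her own axis.

Let $\theta=1-\varepsilon/2$, let $m$ be a large integer, and write $[m]=\{1,\dots,m\}$. There is a *grid resource* with cost function $m^{-|S|}f$ for every $y\in[m]^S$. For $i\in S$ and $a\in\{0,\dots,m\}$, there is a *private resource* $p_{i,a}$ that only player $i$ can use and that costs her
$$\pi_i(a)=\theta\sum_{\ell=a+1}^m\frac{w_i(\ell/m)}{\ell}.$$
If $f(\{i\})>0$, we give $p_{i,a}$ the cost function $\frac{\pi_i(a)}{f(\{i\})}f$. If $f(\{i\})=0$, submodularity gives $\partial_iF=0$ and hence $\pi_i=0$, and we use the zero function. For every $A\subseteq[m]$, player $i$ has the strategy
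$$\{y\in[m]^S:y_i\in A\}\cup\{p_{i,|A|}\}.$$
If all players choose $A=[m]$, the social cost is $f(S)$.

Fix arbitrary cost shares and an equilibrium in which each player $i$ chooses a set $A_i$. Let $a_i=|A_i|$ and $x_i=a_i/m$. A uniformly random grid resource is used by each player $i$ independently with probability $x_i$. So the grid resources cost $F(x)$ in total.

Suppose that player $i$ removes one element $\ell$ from $A_i$. She leaves exactly the grid resources with $y_i=\ell$. Her other grid resources keep their sets of users, so her shares there do not change. The cost of her private resource rises by
$$\pi_i(a_i-1)-\pi_i(a_i)=\frac{\theta\,w_i(x_i)}{a_i}.$$
In equilibrium, she therefore pays at most this amount for the grid resources with $y_i=\ell$. Summing over $\ell\in A_i$, she pays at most $\theta w_i(x_i)$ for the whole grid. This is also true if $A_i=\emptyset$. Budget-balance and Lemma 13(b) now give
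$$F(x)\le\theta\sum_iw_i(x_i)\le\theta F(x).$$

As $\theta<1$, we get $F(x)=0$ and $w_i(x_i)=0$ for all $i$. By Lemma 13(a), $w_i(\ell/m)=0$ for all $\ell\le a_i$, and so $\pi_i(a_i)=\pi_i(0)$. Using Lemma 13(a) again, the social cost of the equilibrium is
$$\sum_i\pi_i(0)=\theta\cdot\frac1m\sum_{\ell=1}^m\frac{F(\frac\ell m\mathbf 1)}{\ell/m}.$$
This value does not depend on the shares or on the equilibrium. By Lemma 13(c), it tends to $\theta\Psi_f(S)$ as $m\to\infty$. For large $m$, it is at least $(1-\varepsilon)\Psi_f(S)$. ∎

For the fixed cost $1$ and $S=N$, we have $F(x)=1-\prod_i(1-x_i)$ and $w_i(t)=(1-(1-t)^n)/n$. Lemma 13(b) is then the inequality between the arithmetic and geometric means, and the resulting bound is $\int_0^1\frac{1-(1-t)^n}{t}\,dt=H_n$.

For costs that are not submodular, stopping early can be strictly better in (2). The next theorem shows that the value of the stopping problem is still the right bound, provided convex resources are available.

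**Theorem 15.** *Let $f$ be any non-zero cost function and $\varepsilon\in(0,1)$. There is a model in which one resource has cost function $f$, all other resources have anonymous convex costs, and every separable protocol has price of stability at least $(1-\varepsilon)\rho(f)$.*

*Proof.* Write $\Psi=\Psi_f$ and $\theta=1-\varepsilon$. Each player $i\in S$ has the option to *stay*. For every $T$ with $i\in T\subseteq S$, she also has the option to *leave $T$*. Options of two distinct players $i$ and $j$ are in *conflict* in the following cases:

- $i$ leaves $T$, $j$ stays, and $j\notin T$;
- $i$ leaves $T$, $j$ leaves $T'$, and neither $T'\subseteq T-i$ nor $T\subseteq T'-j$.

We turn the options into strategies using three kinds of resources.

- A resource $r_0$ with cost function $f$ belongs to every option "stay".
- The option "leave $T$" of player $i$ contains a resource of its own, with the linear cost function $X\mapsto\theta\,\Delta_i\Psi(T)\,|X|$. The coefficient is non-negative by Proposition 2(b).
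- For each conflicting pair of options, there is a resource that belongs to exactly these two options. Its cost function is $X\mapsto\Psi(S)\max\{0,|X|-1\}$.

If all players stay, the social cost is $f(S)$. Every vector with a conflict costs at least $\Psi(S)$. It thus remains to consider a conflict-free equilibrium $P$ under arbitrary cost shares.

Let $U$ be the set of players who stay in $P$. Let the other players $i_1,\dots,i_q$ leave the sets $T_1,\dots,T_q$, listed by non-increasing size, and put $T_{q+1}=U$. The absence of conflicts gives $T_{a+1}\subseteq T_a-i_a$ for $a=1,\dots,q$. Since $T_1\subseteq S$ and $|U|=|S|-q$, all these inclusions are equalities and $T_1=S$. The costs of the leaving players therefore telescope, and
$$C(P)=f(U)+\theta\bigl(\Psi(S)-\Psi(U)\bigr).\tag{7}$$

A player $i\in U$ pays only her share of $r_0$, since she is alone on all her conflict resources. If she switches to "leave $U$", no conflict arises: the other staying players belong to $U$, and $U\subseteq T_a-i_a$ for all $a$. She would then pay exactly $\theta\Delta_i\Psi(U)$. Summing the equilibrium conditions over $U$ gives
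$$f(U)\le\theta\sum_{i\in U}\Delta_i\Psi(U).$$

Suppose that $\Psi(U)>f(U)$. By Proposition 2(a), the right-hand side then equals $\theta f(U)$, so $f(U)=0$. But (4) then gives $\Psi(U)=0$, a contradiction. Hence $\Psi(U)=f(U)$, and (7) yields $C(P)\ge\theta\Psi(S)$. ∎

**Corollary 16.** *Let $\mathcal C$ be a non-empty class of cost functions on $N$ that satisfies one of the following conditions:*

- *(i) $\mathcal C$ contains all anonymous convex cost functions;*
- *(ii) $\mathcal C$ consists of submodular functions and is closed under multiplication by non-negative numbers.*

*Then the best price of stability that a separable protocol can guarantee on all models with costs in $\mathcal C$ is exactly $\sup_{f\in\mathcal C}\rho(f)$. In case (ii), the Shapley protocol attains it.*

*Proof.* The upper bound is Theorem 8. The lower bound is Theorem 15 in case (i) and Theorem 14 in case (ii). Under Shapley cost sharing, $\sum_r\Phi_{C^r}(P^r)$ is an exact potential, so its minimizers are equilibria. In case (ii), this potential equals $\sum_r\Psi_{C^r}(P^r)$ by Lemma 3, and the inequalities in the proof of Theorem 8 apply. ∎

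In case (i), Lemma 3 shows that optimal equilibria can always be guaranteed if and only if marginal costs cover total costs, that is, $\sum_{i\in T}\Delta_if(T)\ge f(T)$ for all $f\in\mathcal C$ and $T\subseteq N$.

For anonymous $f$, viewed as a function of the number of users, recursion (2) has the solution
$$\Psi_f(s)=\max_{0\le j\le s}\Bigl(f(j)+\sum_{\ell=j+1}^s\frac{f(\ell)}\ell\Bigr).$$
For example, a resource that costs $1$ once it has $q$ users, and nothing before, has $\rho(f)=1+H_n-H_q$ for $1\le q\le n$. The fixed cost ($q=1$) keeps its full factor $H_n$. The case $q=n$, which forces the factor $n$ on uniform protocols in [12], causes no loss at all.

### 4.2 Price of Anarchy

The matching lower bound on the price of anarchy is known [2]. We include the short argument.

**Proposition 17.** *There is an $n$-player model with fixed costs in which every separable protocol has price of anarchy at least $n$.*

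*Proof.* Take resources $r_0,r_1,\dots,r_n$, each of fixed cost $1$, and let player $i$ choose between $\{r_0\}$ and $\{r_i\}$. The optimum costs $1$. If every player $i$ chooses $\{r_i\}$, then a player who deviates is alone on $r_0$ and still pays $1$. This vector is therefore an equilibrium under all cost shares, and it costs $n$. ∎

Together with Theorem 14, this shows that for $k=n$ neither guarantee of Theorem 11 can be improved, even for fixed costs and even if the other guarantee is given up.
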